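# Worst-case number of function evaluations in the SM and Barzilai–Borwein methods with monotone backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract** The SM method of Stanimirović and Miladinović starts each backtracking search from the inverse of a curvature estimate. We determine how many function values it needs, in the worst case, to reduce the error of a strongly convex function with large condition number $\kappa$ by a factor $\varepsilon\le 1/2$. If the initial estimate lies between the curvature bounds, this number is

$$\kappa\ln\tfrac1\varepsilon+\kappa\ln\kappa\cdot\min\{\ln\tfrac1\varepsilon,\ \ln(1+\omega)\},$$

up to factors that depend only on the line search parameters. Here $\omega\in[0,\infty]$ is a normalized measure of the Lipschitz constant of the Hessian. The same formula holds for the Barzilai–Borwein method with monotone backtracking, and the lower bound is attained in two variables. Testing the trial points in another order removes the second term without changing any iterate.

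**Keywords** Backtracking · Gradient descent methods · Barzilai–Borwein method · Evaluation complexity

**Mathematics Subject Classifications** 90C25 · 90C60 · 65K05

## 1 Introduction

Our subject is the cost of the line search in gradient methods for the problem

$$\min f(x),\quad x\in\mathbb R^n. \tag{1.1}$$

Throughout, $f$ is $m$-strongly convex and its gradient $g$ is $M$-Lipschitz. As in [13], the constants are normalized by $0<m\le 1\le M$. For iterates $x_{k+1}=x_k-\alpha_kg_k$ we write

$$\kappa=M/m,\quad g_k=g(x_k),\quad \Delta_k=f(x_k)-\min f,\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k .$$

Fix $\sigma\in(0,1/2)$ and $\beta\in(0,1)$. A steplength $\tau>0$ is *acceptable* at $x_k$ if it satisfies the condition of Armijo [2],

$$f(x_k-\tau g_k)\le f(x_k)-\sigma\tau\|g_k\|^2. \tag{1.2}$$

Backtracking multiplies a trial steplength by $\beta$ until it is acceptable. A successful choice of the first trial is $1/\gamma_k$, where $\gamma_k$ estimates the curvature along the preceding step. Barzilai and Borwein (BB) [3] use

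$$\gamma_{k+1}=\frac{s_k^Ty_k}{\|s_k\|^2}. \tag{1.3}$$

Estimates based on function values appear in [5]. The SM method of Stanimirović and Miladinović [13] uses

$$\gamma_{k+1}=\frac{2\,[f(x_{k+1})-f(x_k)-g_k^Ts_k]}{\|s_k\|^2}. \tag{1.4}$$

The two rules coincide on quadratic functions.

The theory of these rules is mostly concerned with iterations. Linear convergence of the SM method is proved in [13]. Rates of the BB method without line search on quadratics are obtained in [8, 15].

For function evaluations there are two standard arguments. The first multiplies the number of iterations by the length of the longest possible search, as in [4]. It applies to safeguarded methods such as that of [12], and for (1.3) and (1.4) it gives $O(\kappa\ln\kappa\ln\frac1\varepsilon)$ evaluations. We know of no better bound for these rules.

The second argument [7, 10] gives a constant average cost per iteration, but it requires each first trial to be at most a fixed multiple of the previous steplength. The line-search-free BB method of [16] also restricts the growth of its steps. The rules (1.3) and (1.4) can increase the steplength by a factor of order $\kappa$ at once, so this argument does not apply to them.

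We find the exact order of the worst-case cost for both rules under monotone backtracking (Theorem 4.3). The first bound cannot be improved in general. However, its factor $\ln\kappa$ disappears under a weak restriction on the Lipschitz constant of the Hessian.

Section 2 states the question. Section 3 describes another way of computing the same steplengths. Section 4 contains the analysis, first for strongly convex functions and then for quadratics. Section 5 compares the results with published experiments.

## 2 Cost of accelerated gradient descent algorithms

We study the following scheme. With (1.4) it is Algorithm 3.2 of [13], whose safeguard against negative $\gamma_k$ is never used under our assumptions.

**Algorithm 2.1** Gradient descent with an acceleration parameter and backtracking.

**Require:** $f$, $x_0$, and one of the rules (1.3), (1.4).

1. Put $k=0$ and $\gamma_0=1$.
2. If $g_k=0$, stop.
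3. Test $\beta^j/\gamma_k$ for $j=0,1,\dots$ until an acceptable value is found. Denote it by $\alpha_k$ and its index by $j_k$.
4. Put $x_{k+1}=x_k-\alpha_kg_k$, compute $\gamma_{k+1}$, increase $k$ and return to Step 2.

For $0<\varepsilon\le1/2$, let $K_\varepsilon$ be the first $k$ with $\Delta_k\le\varepsilon\Delta_0$. The number of trial points at which $f$ has been evaluated by then is

$$N_\varepsilon=\sum_{k<K_\varepsilon}(1+j_k).$$

One search may reject about $\log_{1/\beta}\kappa$ points. Yet in the tables of [13] the SM method spends between five and six evaluations per iteration on several quadratics with very different condition numbers. This suggests our question: **are the long searches always paid for by faster convergence?**

The answer depends on how quickly the Hessian varies. If $\nabla^2f$ is $H$-Lipschitz, put

$$\omega=\frac{\sqrt H\,(m\Delta_0)^{1/4}}{M}. \tag{2.1}$$

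If there is no such $H$, put $\omega=\infty$. Quadratics have $\omega=0$.

## 3 Backtracking based on the previous steplength

By convexity, the acceptable steplengths form an interval with left endpoint $0$. Hence $j_k$ can be found without testing all smaller indices.

**Algorithm 3.1** Another implementation of Step 3, for $k\ge1$.

**Require:** $\alpha_{k-1}$ and the numbers $\tau_j=\beta^j/\gamma_k$.

1. If $\tau_0$ is acceptable, return $j_k=0$.
2. Let $j\ge0$ be the least index with $\tau_j\le\alpha_{k-1}$.
3. If $\tau_j$ is not acceptable, increase $j$ until it is. Otherwise decrease $j$ as long as $\tau_{j-1}$ is acceptable.
4. Return $j_k=j$.

Searching in both directions from the previous steplength is a known device [6, 14]. Here it is applied to the grid determined by $\gamma_k$, so the iterates are exactly those of Algorithm 2.1. Its cost is estimated in Theorem 4.4.

## 4 Complexity analysis

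All statements hold for both (1.3) and (1.4). Unless stated otherwise, constants depend only on $\sigma$ and $\beta$, and the value of $C$ may change from line to line. Put

$$a_k=M\alpha_k,\qquad A_k=\frac{a_{k-1}+a_k}{\beta},\qquad q_k(\tau)=\frac{2\,[f(x_k-\tau g_k)-f(x_k)+\tau\|g_k\|^2]}{\tau^2\|g_k\|^2}.$$

Condition (1.2) is equivalent to $\tau q_k(\tau)\le2(1-\sigma)$. In particular,

$$\tau q_k(\tau)>1\quad\text{for every rejected }\tau. \tag{4.1}$$

The following facts can be found in [9, Section 2.1].

**Proposition 4.1** *Let $D=f(x')-f(x)-g(x)^T(x'-x)$. Then*

$$m\|x'-x\|^2\le 2D\le M\|x'-x\|^2,\qquad \|g(x')-g(x)\|^2\le2MD,\qquad \|g(x)\|^2\ge2m\,(f(x)-\min f).$$

**Lemma 4.1** *Algorithm 2.1 satisfies*

$$m\le\gamma_k\le M,\qquad \|y_k\|^2\le M\gamma_{k+1}\|s_k\|^2, \tag{4.2}$$

$$\beta\le a_k\le\kappa,\qquad j_k\le1+\log_{1/\beta}(M/\gamma_k), \tag{4.3}$$

$$\beta K_\varepsilon\le\sum_{k<K_\varepsilon}a_k\le\kappa+\frac{\kappa}{2\sigma}\ln\frac1\varepsilon\le C\kappa\ln\frac1\varepsilon. \tag{4.4}$$

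*Proof* For rule (1.4), the inequalities (4.2) are contained in Proposition 4.1. For (1.3), add the same inequalities for the pairs $(x_k,x_{k+1})$ and $(x_{k+1},x_k)$.

Clearly $a_k\le M/\gamma_k\le\kappa$. If $j_k=0$, then $a_k\ge1$. Otherwise $\alpha_k/\beta$ was rejected, and (4.1) with $q_k\le M$ gives $a_k>\beta$. The bound on $j_k$ follows from $a_k=\beta^{j_k}M/\gamma_k$.

Finally, (1.2) and Proposition 4.1 give $\Delta_{k+1}\le e^{-2\sigma a_k/\kappa}\Delta_k$. Apply this for $k<K_\varepsilon-1$ and bound the last term of the sum by $\kappa$. □

Call an iteration $k\ge1$ *exceptional* if $j_k\ge1$ and $M/\gamma_k>8A_k^3$. By (4.3), every other iteration $k\ge1$ costs

$$1+j_k\le2+3\log_{1/\beta}(2A_k)\le CA_k. \tag{4.5}$$

These costs are covered by (4.4). In an exceptional iteration the preceding step was so flat that the gradient has hardly changed, and only a change of the Hessian can cause the rejection. This forces a decrease of order $\|g\|^{3/2}/\sqrt H$, the amount familiar from the cubic Newton method [11]. We count such decreases as is done there.

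**Lemma 4.2** *If $f$ is twice continuously differentiable, only finitely many iterations are exceptional. If $\omega<\infty$, the number of exceptional iterations $k>l$ is at most*

$$\frac{15}{\sigma\beta}\,\kappa\,\omega\,(\Delta_l/\Delta_0)^{1/4}. \tag{4.6}$$

*Proof* Let $k$ be exceptional. Write $A=A_k$, $G=\|g_{k-1}\|$ and $\tau=\alpha_k/\beta$. The steplength $\tau$ was rejected, and $\tau\le1/m$. By (4.3),

$$A\ge2,\qquad 1+a_{k-1}\le A,\qquad \alpha_{k-1}+\tau\le A/M .$$

From (4.2) we obtain

$$\|y_{k-1}\|\le a_{k-1}\sqrt{\gamma_k/M}\;G\le G/\sqrt{8A}\le G/4 ,$$

so that $\frac34G\le\|g_k\|\le\frac54G$.

By Taylor's formula, $\gamma_kG^2=g_{k-1}^TBg_{k-1}$, where $B$ is an average of $\nabla^2f(x_{k-1}+ts_{k-1})$ over $0\le t\le1$. The weight is $1$ for (1.3) and $2(1-t)$ for (1.4). Since $0\preceq B\preceq MI$,

$$\|B^{1/2}g_k\|\le\sqrt{\gamma_k}\,G+\sqrt M\,\|y_{k-1}\|\le(1+a_{k-1})\sqrt{\gamma_k}\,G\le\tfrac43A\sqrt{\gamma_k}\,\|g_k\|.$$

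Let $d_k$ be the largest value of $\|\nabla^2f(x)-\nabla^2f(x')\|$ for $x\in[x_{k-1},x_k]$ and $x'\in[x_k,x_k-\tau g_k]$. The number $q_k(\tau)$ is an average of $g_k^T\nabla^2f(x')g_k/\|g_k\|^2$ over the second segment. Hence $q_k(\tau)\le2A^2\gamma_k+d_k$, and (4.1) gives

$$1<2A^3\gamma_k/M+\tau d_k<\tfrac14+\tau d_k. \tag{4.7}$$

Thus $d_k>3m/4$. Both segments shrink to the minimizer as $k\to\infty$, which proves the first assertion.

Now let the Hessian be $H$-Lipschitz. If $H=0$, then (4.7) is impossible. Otherwise $d_k\le\frac54HGA/M$, and (4.7) gives $(A/M)^2>3/(5HG)$. Two applications of (1.2) yield

$$\Delta_{k-1}-\Delta_{k+1}\ge\frac9{16}\,\sigma\beta\,\frac AM\,G^2\ge\frac{\sigma\beta}{3}\,\frac{G^{3/2}}{\sqrt H}.$$

Since $G^2\ge2m\Delta_{k-1}$ and the fourth root is concave,

$$\Delta_{k-1}^{1/4}-\Delta_{k+1}^{1/4}\ge\frac{\sigma\beta\,(2m)^{3/4}}{12\sqrt H}.$$

The left sides add up to at most $2\Delta_l^{1/4}$ over $k>l$. This proves (4.6), because $\sqrt H\Delta_0^{1/4}m^{-3/4}=\kappa\omega$. □

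**Theorem 4.1** *For $0<\varepsilon\le1/2$ we have $N_\varepsilon\le C\,\Phi(\kappa,\omega,\varepsilon)$, where*

$$\Phi(\kappa,\omega,\varepsilon)=\kappa\ln\tfrac1\varepsilon+\kappa\ln\kappa\cdot\min\{\ln\tfrac1\varepsilon,\ \ln(1+\omega)\}.$$

*For each fixed twice continuously differentiable $f$ and each $x_0$,*

$$\limsup_{\varepsilon\to0}\frac{N_\varepsilon}{\ln(1/\varepsilon)}\le C\kappa. \tag{4.8}$$

*Proof* No iteration costs more than $2+\log_{1/\beta}\kappa$. Let $E$ be the number of exceptional iterations before $K_\varepsilon$. By (4.4) and (4.5),

$$N_\varepsilon\le C\kappa\ln\tfrac1\varepsilon+E\log_{1/\beta}\kappa .$$

The first part of Lemma 4.2 now gives (4.8).

We always have $E\le K_\varepsilon\le C\kappa\ln\frac1\varepsilon$, so it remains to show that $E\le C\kappa\ln(1+\omega)$. For $\omega\le2$ this is (4.6) with $l=0$. For $2<\omega<\infty$ take $l=K_{\omega^{-4}}$. Then $l\le C\kappa\ln\omega$ by (4.4), and $E\le l+C\kappa$ by (4.6). □

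For the lower bound we need long searches that recur while all steps remain short. We first construct an attracting cycle of this kind in an infinite straight valley.

**Lemma 4.3** *There are numbers $c\ge2$ and $v_0<0$, a compact interval $I$ with $v_0$ in its interior, and a convex $C^1$ function $\varphi\ge0$ with the following properties. The derivative $\varphi''$ is a step function with compact support in $(v_0,\infty)$, and $\varphi(v)=-v$ to the left of this support. For*

$$F(\zeta,v)=c\zeta+\varphi(v)$$

*and every starting point $(0,v)$ with $v\in I$:*

1. *the steplength $1/\beta$ violates (1.2);*
2. *the steplength $1$ and the next two steplengths $1/\gamma$ given by the rule are finite and positive, and they satisfy (1.2) strictly;*
3. *the third step stays strictly to the left of the support of $\varphi''$, and it ends at a point with $v\in\operatorname{int}I$ and $-14<\zeta<0$.*

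*Proof* Put $v_1=v_0+1$ and take the following data.

| Rule | $c$ | $v_0$ | $p$ | $h$ |
|---|---|---|---|---|
| (1.4) | $2$ | $-1/2$ | $3/2$ | $5/4$ |
| (1.3) | $\sqrt5$ | $\sigma-1/2$ | $2$ | $1/3$ |

Let $\varphi''=h$ on a short interval around $v_1$. Since $v_0<0<v_1$, we can add mass on a short interval near $0$ so that

$$\int_{-\infty}^{v_1}\varphi''\,dv=1+p,\qquad \int_{-\infty}^{v_1}v\,\varphi''\,dv=0 .$$

Then $\varphi(v)=pv+\frac h2(v-v_1)^2$ near $v_1$, and $\varphi(v)\ge\max\{-v,pv\}\ge0$ everywhere. Finally, add enough mass strictly between $v_1$ and $v_0+1/\beta$ to make the steplength $1/\beta$ from $(0,v_0)$ increase $F$.

Start from $v=v_0+e$ with small $e$. The first step ends at $v_1+e$, where the slope is $\tilde p=p+he$. By the *ratio* of a step we mean the decrease of $F$ divided by $\alpha\|\nabla F\|^2$. Condition (1.2) says that the ratio is at least $\sigma$.

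For rule (1.4), omit the terms $O(e^2)$. The bracket in (1.4) equals $\frac54+\frac52e$ for the first step, so the second steplength is $2-4e$. The second step ends at $v=-\frac52+\frac92e$, and its bracket equals $\frac{25}4-\frac{15}2e$. The third steplength is therefore

$$\frac{(2-4e)^2(4+\tilde p^2)}{\frac{25}2-15e}=2-\frac{22}5e ,$$

and the third step ends at $v_0+e/10$. For $e=0$ the ratios are $\frac34,\frac12,1$, and the final value of $\zeta$ is $-10$.

For rule (1.3), the second and third steplengths are

$$\alpha'=\frac6{1+\tilde p},\qquad \alpha''=\frac{6(5+\tilde p^2)}{\tilde p(1+\tilde p)^2}.$$

At $\tilde p=2$ they equal $2$ and $3$, and the derivative of $\alpha''-\tilde p\alpha'$ is $-17/6$. Hence the third step ends at $v_0+e/18+O(e^2)$. For $e=0$ the ratios are $\frac12-\frac{v_0}2$, $\frac12+\frac{v_0}6$ and $1$, and the final value of $\zeta$ is $-6\sqrt5$.

In both cases all ratios exceed $\sigma$, and $v_0$ is an attracting fixed point of the return map. A sufficiently short interval $I$ centred at $v_0$ has the required properties. □

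We now turn this valley into a strongly convex function. Put $\lambda=c(c^2+3)/(c^2+1)$.

**Theorem 4.2** *There are positive constants $M_0,c_0,C_0$ such that the following holds for every sufficiently large integer $J$ and $\mu=\beta^J/\lambda$.*

1. *There are a $\mu$-strongly convex function on $\mathbb R^2$ with $M_0$-Lipschitz gradient and a nonempty open cone of starting points for which $j_3=j_6=\dots=J$ and, for all $0<\theta\le1/2$,*
$$N_\theta\ge c_0\,\frac J\mu\,\ln\frac1\theta. \tag{4.9}$$
2. *For each given $\theta\in(0,1/2]$, inequality (4.9) also holds for some $C^\infty$ function on $\mathbb R^2$ with the same constants $\mu,M_0$ and some starting point, such that $\sqrt H(\mu\Delta_0)^{1/4}\le C_0/\theta$.*

*Proof* **The function.** Let $[-1,\bar p]$ be the range of $\varphi'$, and let $\varphi^*$ be the convex conjugate of $\varphi$. Define

$$P(z,w)=\max_{-1\le t\le\bar p}\{z+tw-\mu z\varphi^*(t)\},\qquad f=\frac\mu2\Big(\max\{P,0\}^2+(c-1)(z^2+w^2)\Big).$$

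Since $P$ is convex, $f$ is $\mu$-strongly convex, with minimum $f(0)=0$.

For $z>0$ we have $P=z(1+\mu\varphi(v))$, where $v=w/(\mu z)$. For $z\le0$ the maximum is attained at an endpoint, so $P$ is the larger of two linear functions. These also represent $P$ for $z>0$ and large $|v|$. Where they agree in $z\le0$, we have $P=z(1+O(\mu))\le0$. Thus $P$ is $C^1$ wherever it is positive, and $f$ is $C^1$.

The plane splits into finitely many sectors on which $f$ is smooth. On these, the Hessian of $\frac\mu2P^2$ is

$$\mu\nabla P\,\nabla P^T+(1+\mu\varphi(v))\,\varphi''(v)\,bb^T,\qquad b=(-\mu v,1)^T,$$

with the second term absent for $z<0$. This is bounded uniformly for small $\mu$, because $\varphi''$ has compact support. So $\nabla f$ is $M_0$-Lipschitz for a constant $M_0\ge1$.

Let $f_\delta$ be the convolution of $f$ with a fixed smooth even probability density, scaled to have support in the disc of radius $\delta$. Put $f_0=f$. The constants $\mu$ and $M_0$ remain valid for $f_\delta$, and

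$$0\le f_\delta-f\le\tfrac12M_0\delta^2,\qquad\|\nabla f_\delta-\nabla f\|\le M_0\delta. \tag{4.10}$$

For $\delta>0$, the Hessian of $f_\delta$ has a Lipschitz constant $H\le C/\delta$.

**One cycle.** Run Algorithm 2.1 on $f_\delta$, and let $\nu>0$ be a small constant. Suppose that $x_k=(z_k,w_k)$ satisfies

$$z_k>0,\qquad w_k/(\mu z_k)\in I,\qquad\delta\le\nu\mu z_k. \tag{4.11}$$

Suppose also that either $k=0$ or $\gamma_k=\beta^J(1+O(\mu))$. Consider the rescaled function

$$\tilde F(\zeta,v)=\frac{f_\delta(z_k+\mu z_k\zeta,\ \mu z_kv)-\frac c2\mu z_k^2}{(\mu z_k)^2}.$$

This rescaling does not alter the steplengths, the parameters $\gamma$ or the tests (1.2). By the formula for $P$ and (4.10), both $\tilde F-F$ and $\nabla\tilde F-\nabla F$ are $O(\mu+\nu)$ on bounded sets.

The conclusions of Lemma 4.3 are strict and $I$ is compact. For small $\mu$ and $\nu$ they therefore hold for $\tilde F$, with uniform margins, even if the steplengths $1$ and $1/\beta$ are multiplied by $1+O(\mu)$.

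If $k=0$, the first trial equals $1$ and is accepted. If $k>0$, then $\beta^J/\gamma_k$ is acceptable and $\beta^{J-1}/\gamma_k$ is not. By convexity all longer trials are rejected too, so $j_k=J$. In either case $j_{k+1}=j_{k+2}=0$, and

$$(1-14\mu)z_k\le z_{k+3}\le z_k,\qquad w_{k+3}/(\mu z_{k+3})\in I .$$

In a $\delta$-neighbourhood of the third step we have $f=\frac\mu2(cz^2-2zw+cw^2)$. Along that step, $f_\delta$ differs from this quadratic by a constant, and its gradient is parallel to $(c,-1)+O(\mu)$. Both rules then return a Rayleigh quotient of the quadratic, namely

$$\gamma_{k+3}=\mu\lambda(1+O(\mu))=\beta^J(1+O(\mu)).$$

The error term does not depend on earlier cycles. Hence the cycle repeats as long as $\delta\le\nu\mu z_k$.

**Counting.** Take $z_0>0$ and $w_0/(\mu z_0)\in\operatorname{int}I$. For part 1 put $\delta=0$. For part 2 put $z_0=1$ and $\delta=\nu\mu\theta^{1/4}$. Let $r=\lfloor\ln(1/\theta)/(60\mu)\rfloor$.

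Since $1-14\mu\ge e^{-15\mu}$, induction gives $z_{3i}\ge\theta^{1/4}z_0$ and (4.11) at $k=3i$ for all $i\le r$. At these points $\Delta_{3i}=\frac c2\mu z_{3i}^2(1+O(\mu))$ by (4.10). Therefore

$$\Delta_{3r}/\Delta_0\ge\theta^{1/2}(1-O(\mu))>\theta .$$

It follows that $N_\theta\ge rJ$, which proves (4.9). In part 2 we have $H\le C/(\mu\theta^{1/4})$ and $\Delta_0\le C\mu$, which gives the last assertion. □

Part 1 shows that (4.8) can fail, on an open set of starting points, when the gradient is only Lipschitz. We can now state the main result.

**Theorem 4.3** *Let $W(\kappa,\omega,\varepsilon)$ be the supremum of $N_\varepsilon$ over all problems (1.1) and starting points for which $m\le1\le M=\kappa m$ and the quantity (2.1) is at most $\omega$. There are constants $C$ and $\kappa_0$, depending only on $\sigma$ and $\beta$, such that*

$$C^{-1}\,\Phi(\kappa,\omega,\varepsilon)\le W(\kappa,\omega,\varepsilon)\le C\,\Phi(\kappa,\omega,\varepsilon)$$

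*for all $\kappa\ge\kappa_0$, $0\le\omega\le\infty$ and $0<\varepsilon\le1/2$. The lower bound holds already for $C^\infty$ functions of two variables.*

*Proof* The upper bound is Theorem 4.1.

The first term of the lower bound comes from a well-known orbit [8, 15]. Take the quadratic with Hessian $\frac2{\kappa+1}\operatorname{diag}(1,\kappa)$ and $g_0=(1,1)^T$. Then $\gamma_k=\alpha_k=1$ for all $k$, and $\Delta_k=(\frac{\kappa-1}{\kappa+1})^{2k}\Delta_0$. Hence $W\ge\frac{\kappa-1}4\ln\frac1\varepsilon$. This suffices if $\omega<\kappa^{-1/2}$, because the second term of $\Phi$ is then at most $\kappa$.

Let $\omega\ge\kappa^{-1/2}$ and $C_1=\max\{M_0,3C_0\}$. Choose $J$ so that

$$C_1\le\kappa\mu\min\{1,\omega\}<C_1/\beta .$$

For large $\kappa$ we have $J\ge C^{-1}\ln\kappa$. Apply part 2 of Theorem 4.2 with $\theta=\max\{\varepsilon,1/(2+\omega)\}$, and put $m=\mu$ and $M=\kappa\mu\ge M_0$. The quantity (2.1) is at most

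$$\frac{C_0}{\theta M}\le\frac{3C_0}{C_1}\max\{1,\omega\}\min\{1,\omega\}\le\omega .$$

By (4.9),

$$W\ge N_\theta\ge C^{-1}\kappa\ln\kappa\cdot\min\{1,\omega\}\cdot\min\{\ln\tfrac1\varepsilon,\ \ln(2+\omega)\}.$$

Both for $\omega\ge1$ and for $\omega<1$, this is at least a constant multiple of the second term of $\Phi$. □

Thus the bound $O(\kappa\ln\frac1\varepsilon)$ holds uniformly in $\varepsilon$ exactly when $\omega=O(1/\ln\kappa)$. This condition is far from local. The usual requirement that $f$ be nearly quadratic on the level set, $H\sqrt{\Delta_0/m}\le m$, reads $\omega\le1/\kappa$. Our condition admits values of $H$ that are larger by a factor $\kappa^2/\ln^2\kappa$. For example, it holds when $m\to0$ while $H$, $M$ and $\Delta_0$ stay bounded, as in Tikhonov regularization.

The second term of $\Phi$ is due only to the order in which the trial points are tested.

**Theorem 4.4** *If Algorithm 3.1 is used for $k\ge1$, then $x_{K_\varepsilon}$ is computed with at most $C\kappa\ln\frac1\varepsilon$ function evaluations, whatever the value of $\omega$.*

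*Proof* Let $j$ be the index chosen in Step 2. If $j_k\ge j$, then $\tau_j\le\alpha_{k-1}$ gives $j_k-j\le\log_{1/\beta}(\alpha_{k-1}/\alpha_k)$. If $j_k<j$, then $\tau_j>\beta\alpha_{k-1}$, so $j-j_k\le1+\log_{1/\beta}(\alpha_k/\alpha_{k-1})$. By (4.3), the number of tests is at most

$$3+|j-j_k|\le4+\log_{1/\beta}A_k\le CA_k .$$

Sum with the help of (4.4), and add at most $2+\log_{1/\beta}\kappa$ for $k=0$. □

We turn to quadratic functions with Hessian $Q$. Here

$$g_{k+1}=(I-\alpha_kQ)g_k,\qquad q_k(\tau)=\gamma_{k+1}=g_k^TQg_k/\|g_k\|^2 .$$

The cost of each search can now be bounded by the length of the preceding step, with no reference to $\kappa$, $n$ or $\sigma$.

**Theorem 4.5** *For a strongly convex quadratic function and $k\ge1$,*

$$j_k\le1+2\log_{1/\beta}\max\{2,a_{k-1}\}.$$

*Consequently, if $S_K=\frac1K\sum_{k<K}a_k$ is the mean steplength in units of $1/M$, then*

$$\frac1K\sum_{k=1}^Kj_k\le1+2\log_{1/\beta}(2+S_K). \tag{4.12}$$

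*Proof* Put $a=\max\{2,a_{k-1}\}$. We claim that $\gamma_{k+1}\le a^2\gamma_k$. If $\alpha_{k-1}\gamma_k\ge1/a$, then

$$\gamma_{k+1}\le M=a_{k-1}/\alpha_{k-1}\le a^2\gamma_k .$$

Otherwise, $\|I-\alpha_{k-1}Q\|\le a-1$ and the Cauchy–Schwarz inequality give

$$g_k^TQg_k\le(a-1)^2\gamma_k\|g_{k-1}\|^2,\qquad\|g_k\|\ge(1-\alpha_{k-1}\gamma_k)\|g_{k-1}\|\ge\frac{a-1}a\|g_{k-1}\|.$$

The claim follows by division.

If $j_k\ge1$, then (4.1) gives $1<\beta^{j_k-1}\gamma_{k+1}/\gamma_k\le\beta^{j_k-1}a^2$. This is the first assertion, and Jensen's inequality gives (4.12). □

The right side of (4.12) cannot be replaced by a constant. Our last theorem shows this, and it also exhibits an effect of the line search on the order of convergence. Without line search, Barzilai and Borwein [3] obtained the R-order $\sqrt2$ in two variables.

**Theorem 4.6** *Let $f(z,w)=\frac12(z^2+\kappa w^2)$, where $\kappa>2$ and $\beta^j\kappa\notin\{1,2(1-\sigma)\}$ for all integers $j\ge0$. Let $J$ be the least integer with $\beta^J\kappa<2(1-\sigma)$. If $z_0\ne0$ and $|w_0/z_0|$ is sufficiently large, then $j_k=J$ when $5$ divides $k$, and $j_k=0$ otherwise. Moreover, $5^{-k/5}\ln(1/\|g_k\|)$ eventually lies between two positive constants, so the R-order of convergence is exactly $5^{1/5}$.*

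*Proof* In this proof constants may also depend on $\kappa$. Put $u_k=\ln|\kappa w_k/z_k|$ and $u_{-1}=-\infty$. Then

$$\gamma_k=\frac{1+\kappa e^{2u_{k-1}}}{1+e^{2u_{k-1}}}.$$

If $j_k=0$, substitution gives the recurrence of [3] and an estimate of the first coordinate:

$$u_{k+1}=u_k-2u_{k-1},\qquad\ln|z_{k+1}/z_k|=2\min\{u_{k-1},0\}+O(1). \tag{4.13}$$

Suppose that $|u_{k-1}|$ and $|u_k|$ are large. Unless $u_{k-1}<0<u_k$, the quotient $\gamma_{k+1}/\gamma_k$ is close to $1$ or to $1/\kappa$, so $j_k=0$. If $u_{k-1}<0<u_k$, the quotient is close to $\kappa$, so $j_k=J$ and $\alpha_k$ is close to $\beta^J$. In that case $|1-\alpha_k|$ and $|1-\kappa\alpha_k|$ are bounded away from $0$ and $\infty$, and both $u$ and $\ln|z|$ change by $O(1)$.

Start from an index of the second kind, such as $k=0$, and let $u_k=b$. Up to $O(1)$, the next five values of $u$ are

$$b,\quad-b,\quad-3b,\quad-b,\quad5b .$$

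For sufficiently large $u_0$ the pattern therefore repeats forever. This proves the assertion about $j_k$, and it gives $u_{5i}=b_*5^i+O(1)$ for some $b_*>0$.

By (4.13), $\ln|z|$ decreases by $8u_{5i}+O(1)$ in the $i$-th period. Hence $\ln|z_{5i}/z_0|=-2b_*5^i+o(5^i)$. The five values of $\ln(1/\|g_k\|)$ in that period are thus asymptotic to $b_*5^i$ multiplied by $1,1,2,2,4$. □

In Theorem 4.6 the left side of (4.12) tends to $J/5\ge\frac15\log_{1/\beta}(\kappa/2)$, while $S_K\le\kappa$. So the logarithmic growth in (4.12) is of the correct order.

## 5 Comparison with numerical results

We have made no new experiments. Table 1 is computed from Tables 1 and 2 of [13], for seven quadratic problems of the collection [1], with $\sigma=10^{-4}$ and $\beta=0.8$. GD denotes gradient descent with backtracking from the steplength $1$.

**Table 1** Ratios of the totals reported in [13]

| Problem | Evaluations per iteration, SM | Evaluations per iteration, GD | Iterations, GD/SM |
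|---|---|---|---|
| Almost perturbed quadratic | 5.6 | 40.8 | 4.6 |
| Perturbed quadratic | 5.6 | 43.2 | 4.8 |
| Quadratic QF1 | 5.6 | 37.7 | 4.9 |
| DIXON3DQ | 5.8 | 8.2 | 5.8 |
| BIGGSB1 | 5.8 | 8.2 | 5.9 |
| Tridia | 4.7 | 40.6 | 6.2 |
| Quadr. Diag. perturbed | 10.2 | 40.0 | 28.6 |

The mean steplengths are not reported in [13], and the last column is only a rough substitute for them. With this reservation, the data agree qualitatively with (4.12). The cost of an SM iteration is nearly the same on the six problems with a similar gain over GD, and it is higher on the one problem with a much larger gain.

## 6 Conclusion

For strongly convex functions with large condition number, we have found the order of the worst-case number of function evaluations of the SM and BB methods with monotone backtracking. Long searches are paid for by faster convergence on quadratics and, more generally, whenever $\omega=O(1/\ln\kappa)$. Without a restriction on the variation of the Hessian, a full factor $\ln\kappa$ can be lost in two variables. Algorithm 3.1 avoids this loss and produces the same iterates.

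The dependence of the constants on $\sigma$ and $\beta$ has not been optimized. Our upper bounds on the total cost use the decrease of $f$ at every step, so they do not cover nonmonotone line searches.
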